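# Corruption Robust Offline RLHF without a Link Function: Optimal Rates for Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline reinforcement learning from human feedback (RLHF) when an adversary rewrites an $\varepsilon$-fraction of the trajectory comparisons. Existing guarantees need a known link function and contain a factor exponential in the horizon $H$. Under partial coverage they also scale as $\sqrt\varepsilon$ or $\varepsilon^{1/4}$. We remove all three restrictions when the behaviour policy has mixing time $t$, at the cost of an additive term. Annotators need only favour the better trajectory when the returns differ by more than $t$. For an arbitrary reward class, one call to an RL oracle then gives suboptimality $O(\sqrt\alpha(\varepsilon\sqrt{Ht}+t))$ beyond the oracle's error, where $\alpha$ is the relative condition number. A lower bound matches the first term, and the second up to $\sqrt{\log(1/\varepsilon)}$. For linear rewards we give a polynomial-time learner with dimension-free error. In ergodic MDPs with unknown transitions, constant mixing time and constant concentrability, the gap is $O(\varepsilon H+\sqrt H)$.

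## 1 Introduction

RLHF fits a reward to comparisons between trajectories and then optimizes that reward. The comparisons often come from sources that cannot be trusted. Mandal, Nika, Kamalaruban, Singla and Radanović [MNK+24] gave the first guarantees for offline RLHF when an $\varepsilon$-fraction of the data, trajectories as well as labels, is replaced by an adversary.

Their results leave three obstacles. First, the rate is nearly linear in $\varepsilon$ only under uniform coverage. Under a low relative condition number it is $\varepsilon^{1/4}$. Second, rewards must be linear and honest annotators must follow the Bradley–Terry model exactly. Non-convex reward classes are posed there as an open problem. Third, the bounds depend on the inverse slope $\kappa$ of the sigmoid. If each step carries a reward of constant size, then $\kappa=e^{\Omega(H)}$, and the bounds are trivial unless $\varepsilon$ is exponentially small.

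This raises a basic question: *how much corruption can RLHF tolerate when the horizon is long?*

We answer it for data from a behaviour policy that forgets its past within $t$ steps. In this setting a long horizon helps the learner. Returns under two reward functions are nearly jointly Gaussian, so the probability that they rank a pair differently is linear in the angle between them. Rankings therefore determine the reward up to a positive factor, and that factor does not affect which policy is best.

| Result | Rewards and link | Suboptimality gap | Oracle calls |
|---|---|---|---|
| [MNK+24, Thm. 4.3] | linear, sigmoid | $f+(Hd)^{1/4}\sqrt f+\kappa d^{1/4}\sqrt{\alpha\varepsilon H}$ | $\tilde O(H^{3/2}d^5/\varepsilon^3)$ |
| Theorem 3.3 | any class, no link | $f+\sqrt\alpha(\varepsilon\sqrt{Ht}+t)$ | 1 |
| Theorem 4.3 (polynomial time) | linear, no link | $f+\sqrt\alpha(L\varepsilon\sqrt{Ht}+t)$ | 1 |
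| Theorem 6.1 (lower bound) | linear, no link | $\sqrt\alpha\big(\varepsilon\sqrt{Ht}+t/\sqrt{\log(4/\varepsilon)}\big)$ | any |

*Table 1: Large-sample bounds, up to constants. Here $f=f(\varepsilon)$ is the error of the RL oracle. The factor $L$ is $1$ for label corruption and is defined in Section 4 for trajectory corruption. The first row does not assume mixing.*

Our results are as follows.

1. For any reward class, maximizing one bounded objective recovers the reward up to scale, with error linear in $\varepsilon$ and no factor $\kappa$.
2. For linear rewards, a filtered perceptron does this in polynomial time. It does not need to know the feature covariance.
3. If the transitions must also be learned from the corrupted data, the gap is $O(\varepsilon H+\sqrt H)$ for constant mixing time and single-policy concentrability.
4. For $\varepsilon\ge6\sqrt{t/H}$, the rate of Theorem 3.3 is optimal up to a constant, even among learners who know that the labels follow Bradley–Terry.

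The results have two limitations. Both trajectories of a pair must come from the same mixing policy, and the additive term $t$ does not vanish with more data. The lower bound shows that this term is nearly unavoidable in our preference model.

### 1.1 Related Work

**Corruption robust RL and RLHF.** Robust offline RL from numerical rewards is studied in [ZCZS22, YYGZ23]. The idea of reducing robust RLHF to it comes from [MNK+24]. Nika et al. [NMK+26] extend that work to linear Markov games, with a factor $e^H$ in their uniform-coverage bound. Zhou et al. [ZWO25] treat label corruption together with privacy. Weng et al. [WHZ26] obtain a linear rate when labels are corrupted at random positions, with a factor exponential in the reward range.

**Preference-based RL.** The clean-data guarantees of [ZJJ23, ZUK+24, JRX25, RX26] assume a known link and depend on its slope. Zhang and Ying [ZY25] allow an unknown link but collect comparisons online. That an additive utility is determined up to an affine map by the order it induces goes back to Debreu [Deb60]. Lemma 3.2 is a robust, quantitative statement of this kind. Recovering a direction under an unknown link is classical for Gaussian covariates [Bri82, PV13].

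**Learning halfspaces.** Section 4 uses localization and soft outlier removal from Awasthi, Balcan and Long [ABL17], and band-restricted updates as in [DKTZ20, ZSA20]. Those works treat log-concave or similarly regular densities. Recent work handles the hypercube [CKSV25, Hyp26]. Our covariates are arbitrary bounded features of an unknown Markov chain, and we need to bound reward error rather than classification error. Our Gaussian approximation follows the martingale and characteristic-function methods for inhomogeneous chains [Dob56, SV05, DH23]. We prove the version that we use.

## 2 Preliminaries

**Markov decision process.** An episode has $H$ steps, and $Z_h=(s_h,a_h)$. For a sequence $u=(u_1,\dots,u_H)$ of functions of $(s,a)$, write
$$u(\tau)=\sum_h u_h(Z_h),\qquad V^\pi(u)=\mathbb E_{\tau\sim\pi}\,u(\tau),\qquad \|u\|_\infty=\max_h\sup|u_h|.$$
The true reward $r^\star$ belongs to a known class $\mathcal R$ whose members satisfy $\|r\|_\infty\le1$. For a target policy $\pi^\dagger$, let $\mathrm{SubOpt}(\pi)=V^{\pi^\dagger}(r^\star)-V^\pi(r^\star)$.

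The letters $c,C$ denote positive absolute constants that may change between lines. The letter $A$ denotes a sufficiently large absolute constant, chosen last.

### 2.1 Offline RLHF

The clean data are $N$ independent tuples $(\tau^0,\tau^1,o)$ with $o\in\{\pm1\}$. The two trajectories are independent rollouts of a Markov policy $\mu$. Set
$$\Delta u=u(\tau^1)-u(\tau^0),\qquad \|u\|_\mu^2=\mathbb E|\Delta u|^2 .$$

**Assumption 2.1 (Mixing).** There is an integer $1\le t\le H$ such that, under $\mu$, the laws of $Z_{h+t}$ given $Z_h=z$ and given $Z_h=z'$ are within total variation $1/4$, for all $h\le H-t$ and all $z,z'$.

**Assumption 2.2 (Ordinal preferences).** There is $\gamma\in(0,1]$ such that
$$\mathbb E[o\mid\tau^0,\tau^1]\cdot\operatorname{sgn}(\Delta r^\star)\ge\gamma\qquad\text{whenever }|\Delta r^\star|>t .$$

Both assumptions become weaker as $t$ grows. Apart from this inequality, the label may depend on the trajectories in any way. Bradley–Terry labels qualify with $\gamma=\tanh(1/2)$. They still qualify if each comparison is sent to a malicious annotator with probability $\beta<1/2$. In that case take $t\ge\log\frac4{1-2\beta}$ and $\gamma=\frac{1-2\beta}2$.

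### 2.2 Contamination Model

**Assumption 2.3 ($\varepsilon$-corruption).** After seeing the clean data, an attacker replaces at most $\varepsilon N$ tuples by arbitrary state-action sequences and labels.

This is the model of [MNK+24]. A *label attacker* changes only the labels.

### 2.3 Coverage and the RL Oracle

**Definition 2.4.** $\Pi_\alpha$ is the set of policies $\pi$ such that $|V^\pi(u)-V^\mu(u)|\le\sqrt\alpha\,\|u\|_\mu$ for all $u=r-\lambda r'$ with $r,r'\in\mathcal R$ and $\lambda\ge0$.

By Jensen's inequality, $\pi\in\Pi_\alpha$ if the pair $(\pi,\mu)$ has relative condition number $\alpha$ in the sense of [MNK+24].

Given a reward $r$, the oracle `RobRL` returns $\hat\pi\in\Pi_\alpha$ with $V^{\hat\pi}(r)\ge V^{\pi^\dagger}(r)-f(\varepsilon)$, where $f\ge0$. Unlike [MNK+24], we require its output to be covered. Under uniform coverage every policy is covered, so any robust offline RL method qualifies. If the dynamics and $\mu$ are known, planning over $\Pi_\alpha$ gives $f=0$. Section 5 treats unknown dynamics without an oracle.

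## 3 Robust RLHF with Low Relative Condition Number

Let $\mathcal R$ be finite and put $\varepsilon_N=\varepsilon+\sqrt{\log(2|\mathcal R|/\delta)/N}$. Finiteness is used only for uniform convergence of a Lipschitz objective, so covering numbers can replace $|\mathcal R|$.

> **Algorithm 1: Robust RLHF by ramp maximization**
>
> 1. Set $b=A(\varepsilon_N\sqrt{Ht}+t)$ and $\psi_b(y)=\max\{-1,\min\{1,y/b\}\}$.
> 2. Choose $\hat r\in\arg\max_{r\in\mathcal R}\frac1N\sum_n o^n\,\psi_b\big(r(\tau^{n,1})-r(\tau^{n,0})\big)$.
> 3. Return $\hat\pi=\texttt{RobRL}(\hat r)$.

The attacker can move this objective by at most $2\varepsilon$. We must show that a reward far from every positive multiple of $r^\star$ loses more than that. The main tool says that returns behave like Gaussians even inside windows of width $O(t)$.

**Lemma 3.1 (Windows).** There are absolute constants $A_0\ge1\ge c_0>0$ such that the following holds under Assumption 2.1. Let $\|r\|_\infty\le1$, $T=\Delta r$, $\sigma=\|r\|_\mu>0$ and $B\ge A_0t$.

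(i) For every $y\in\mathbb R$ and every bounded real $u$,
$$\mathbb P(|T-y|\le B)\le \frac{A_0B}\sigma,\qquad \mathbb E\big[(\Delta u)^2\mathbf 1_{|T-y|\le B}\big]\le \frac{A_0B}\sigma\big(\|u\|_\mu^2+t^2\|u\|_\infty^2\big).$$

(ii) If $B\le\sigma$ and $w$ is bounded and real with $\mathbb E[T\,\Delta w]=0$, then
$$\mathbb P\Big(\tfrac B2\le T\le B,\ \ \Delta w\ge\tfrac16\|w\|_\mu-A_0t\|w\|_\infty\Big)\ge\frac{c_0B}\sigma .$$

Part (ii) produces pairs that one reward considers nearly tied and another separates clearly. Counting such pairs gives the next lemma.

**Lemma 3.2 (Rankings determine the reward).** Under Assumption 2.1, let $\|r\|_\infty\le1$ and $b\ge4A_0t$. Put
$$\eta=\mathbb E\big[1-\operatorname{sgn}(\Delta r^\star)\,\psi_b(\Delta r)\big],\qquad D=\eta\|r^\star\|_\mu+b .$$
Then $\|r^\star-\lambda r\|_\mu\le CD$ for some $\lambda\in[0,CD/b]$.

**Theorem 3.3.** Suppose Assumptions 2.1–2.3 hold. With probability at least $1-\delta$, there is $\lambda\in[0,C/\gamma]$ such that
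$$\|r^\star-\lambda\hat r\|_\mu\le\frac C\gamma\big(\varepsilon_N\sqrt{Ht}+t\big).$$
Consequently, if $\pi^\dagger\in\Pi_\alpha$, Algorithm 1 satisfies
$$\mathrm{SubOpt}(\hat\pi)\le\frac C\gamma\Big(f(\varepsilon)+\sqrt\alpha\,\big(\varepsilon_N\sqrt{Ht}+t\big)\Big).$$

The proofs are in Appendix A. They use no convexity of $\mathcal R$. Once $N\ge(H/t)\log(2|\mathcal R|/\delta)$, we may replace $\varepsilon_N$ by $\varepsilon$.

## 4 Polynomial Time for Linear Rewards

Now let $r_h=\phi^\top\theta_h$ with $\phi(s,a)\in\mathbb R^d$ and $\|\phi\|_2\le1$. We identify a reward with its parameter. In this section $\|\theta\|_\infty=\max_h\|\theta_h\|_2$, which bounds the sup norm of the reward, and
$$\theta^\star\in\Theta=\{\theta:\|\theta\|_\infty\le1\}.$$
Under the normalization $\|\theta_h\|_2\le\sqrt d$ of [MNK+24], rewards and errors both scale by $\sqrt d$. The attacker may insert any per-step features from the unit ball.

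Let $x=\phi(\tau^1)-\phi(\tau^0)\in\mathbb R^{Hd}$ be the stacked feature difference, with blocks $x_h$. Let $\Sigma=\mathbb E\,xx^\top$, and let $\Sigma_{\rm diag}$ be its block-diagonal part. The next assumption is needed only against attackers who change trajectories.

**Assumption 4.1 (Rewards do not telescope).** $\Sigma_{\rm diag}\preceq\rho\Sigma$ for a known $\rho\ge1$.

This allows $\Sigma$ to be singular. It holds with $\rho=4/\xi$ if $\Sigma\succeq\xi I$. It also holds for all features, with $\rho=4/\beta$, if any two one-step transition laws at the same step are within total variation $1-\beta$. The latter is the variance inequality for Markov chains in [Pel12].

Set $L=\rho t$ in general and $L=1$ for a label attacker. We use one standard subroutine.

**Robust mean estimation [SCV18, DK23].** Suppose a finite set of vectors has empirical covariance at most $vI$, and $\varepsilon$ is below an absolute constant. Given $v$, $\varepsilon$ and an $\varepsilon$-corruption of the set, a polynomial-time algorithm `RobMean` returns a vector within $C\sqrt{v\varepsilon}$ of the original empirical mean.

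> **Algorithm 2: Filtered band perceptron**
>
> 1. Raise $\varepsilon$ to at least $1/(L\sqrt H)$ and set $b=A(L\varepsilon\sqrt{Ht}/\gamma^2+t)$. If $b>10\sqrt{Ht}$, set $\hat\theta=0$ and go to step 5.
> 2. Let $\Lambda_h=\frac1N\sum_nx_h^nx_h^{n\top}+6\varepsilon I$. Run `RobMean` with $v=17t/\varepsilon$ on the $N$ vectors $(\Lambda_h^{-1/2}x^n_hx_h^{n\top}\Lambda_h^{-1/2})_{h\le H}$. Project each output block onto the positive semidefinite cone to get $Y_h$. Put $\hat\Sigma=\bigoplus_h\Lambda_h^{1/2}Y_h\Lambda_h^{1/2}$ and
> $$\mathcal M=\{M\succeq0:\ \langle M,\hat\Sigma\rangle+b^2\max_h\operatorname{tr}M_{hh}\le1\}.$$
> 3. Start from $\theta^1=0$. For $k=1,\dots,4H^2$:
>    - (a) Let $I=\{n:|\langle\theta^k,x^n\rangle|\le b\}$.
>    - (b) Over $\omega\in[0,1]^N$ with $\sum_n\omega_n\ge(1-\varepsilon)N$, minimize $\max_{M\in\mathcal M}\frac1N\sum_{n\in I}\omega_n\,x^{n\top}Mx^n$ to accuracy $H^{-1/2}$.
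>    - (c) Set $G^k=\frac1{|I|}\sum_{n\in I}\omega_no^nx^n$ and $\theta^{k+1}=\mathrm{Proj}_\Theta\big(\theta^k+G^k/(4H)\big)$.
> 4. Draw $k$ uniformly. Set $\hat\theta=\theta^k$ if $\sum_no^n\operatorname{sgn}\langle\theta^k,x^n\rangle\ge0$, and $\hat\theta=-\theta^k$ otherwise.
> 5. Return $\hat\pi=\texttt{RobRL}(\hat\theta)$.
>
> Against a label attacker, skip steps 2 and 3(b) and take $\omega\equiv1$.

Step 3(b) is a semidefinite program. Step 2 estimates all $H$ covariance blocks in a single call, which prevents the attacker from distorting many of them at once.

To measure progress at $\theta$, let $\lambda(\theta)=\theta^\top\Sigma\theta^\star/\|\theta\|_\mu^2$ if $\|\theta\|_\mu\ge c_0b/4$, and $\lambda(\theta)=0$ otherwise. Define
$$m(\theta)=\|\theta^\star-\lambda(\theta)\theta\|_\mu+(1+|\lambda(\theta)|)\,b .$$

**Lemma 4.2.** Under the hypotheses of Theorem 4.3, with probability at least $1-\delta$, every iteration satisfies
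$$\langle G^k,\theta^\star-\theta^k\rangle\ge c\gamma\,m(\theta^k)-Cb .$$

**Theorem 4.3.** Suppose Assumptions 2.1–2.3 hold, and either Assumption 4.1 holds or the attacker is a label attacker. Let $N\ge\mathrm{poly}(H,d,L,\log(1/\delta))$. Algorithm 2 computes $\hat\theta$ in polynomial time. With probability at least $1-\delta$ there is $\lambda\ge0$, depending on $k$, such that
$$\mathbb E_k\lambda\le C/\gamma,\qquad \mathbb E_k\|\theta^\star-\lambda\hat\theta\|_\mu\le C\gamma^{-9/2}\big(L\varepsilon\sqrt{Ht}+t\big).$$
Consequently, if $\pi^\dagger\in\Pi_\alpha$, then
$$\mathbb E_k\,\mathrm{SubOpt}(\hat\pi)\le C\gamma^{-9/2}\Big(f(\varepsilon)+\sqrt\alpha\,\big(L\varepsilon\sqrt{Ht}+t\big)\Big).$$

The proofs are in Appendix B.

## 5 Unknown Transitions

We now replace the oracle by an explicit procedure. Let $d_h^\pi$ be the law of $Z_h$ under $\pi$, and let $\nu_h$ be the law of $(s_h,a_h,s_{h+1})$ under $\mu$.

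**Assumption 5.1.** Every Markov policy satisfies the mixing condition of Assumption 2.1. Moreover, $d_h^{\pi^\dagger}\le\Gamma d_h^\mu$ for all $h$, with $\Gamma$ known.

Suppose we have probability measures $\hat\nu_h$ with $\|\hat\nu_h-\nu_h\|_1\le\varepsilon'$ for all $h$. In a finite MDP, the corrupted empirical frequencies achieve $\varepsilon'=2\varepsilon+O(\sqrt{(|\mathcal S|^2|\mathcal A|+\log(H/\delta))/N})$. If each $\nu_h$ lies in a known finite class $\mathcal P$, the minimum-distance estimator [Yat85] achieves $\varepsilon'=O(\varepsilon+\sqrt{\log(H|\mathcal P|/\delta)/N})$. Both statements hold with probability $1-\delta$.

We use the density-ratio linear program of offline RL (see [OPZZ23]). For weights $\omega_h(s,a)\in[0,\Gamma]$, define
$$q_h(s,a)=\omega_h(s,a)\hat\nu_h(s,a),\qquad q_h^+(s')=\sum_{s,a}\omega_h(s,a)\hat\nu_h(s,a,s'),$$
and let $q_0^+$ be the first marginal of $\hat\nu_1$. Maximize $\sum_h\langle q_h,\hat r_h\rangle$ subject to
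$$\big|\|q_h\|_1-1\big|\le\Gamma\varepsilon',\qquad \Big\|\sum_aq_h(\cdot,a)-q^+_{h-1}\Big\|_1\le2\Gamma\varepsilon'\qquad(1\le h\le H).$$
Return $\hat\pi_h(a\mid s)\propto q_h(s,a)$, defined arbitrarily at states of zero mass.

**Theorem 5.2.** Suppose Assumption 5.1 holds and $\hat r$ satisfies the first conclusion of Theorem 3.3. Then
$$\mathrm{SubOpt}(\hat\pi)\le\frac C\gamma\Big(\sqrt{\Gamma H}\,\big(\varepsilon_N\sqrt{Ht}+t\big)+\Gamma t^2H\varepsilon'\Big).$$

For constant $\Gamma,t,\gamma$ and large $N$, this is $O(\varepsilon H+\sqrt H)$. The proof is in Appendix C.

## 6 Lower Bound

**Theorem 6.1.** Let $1\le t\le H$, $1\le\alpha\le\lfloor H/t\rfloor$, $0<\varepsilon\le\gamma$ and $N\ge6\log(4\sqrt H)/\varepsilon$. Consider any learner, even one that knows the dynamics and $\mu$. There is an instance with linear rewards and $d=2$ satisfying Assumptions 2.1 and 2.2, a label attacker, and a target $\pi^\dagger\in\Pi_\alpha$ such that
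$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\sqrt\alpha\left(\frac{\varepsilon\sqrt{Ht}}\gamma+\frac t{\sqrt{\log(4/\varepsilon)}}\right).$$
If $\varepsilon\ge6\sqrt{t/H}$, the lower bound $c\sqrt\alpha(\varepsilon\sqrt{Ht}+t)$ holds even when the clean labels are known to follow Bradley–Terry.

The instances satisfy Assumption 5.1 with $\Gamma=2$. Taking $\alpha=\lfloor H/t\rfloor$ gives the bound $c(\varepsilon H+\sqrt{Ht/\log(4/\varepsilon)})$. So Theorem 5.2 has the right dependence on $\varepsilon$ and $H$, up to the logarithm in the second term. Taking $t=H$ shows that, in the ordinal model, no guarantee polynomial in $\varepsilon$ is possible without mixing. The proof is in Appendix D.

## 7 Conclusion

With a mixing behaviour policy, offline RLHF tolerates a constant fraction of corrupted comparisons at any sufficiently long horizon. The loss is linear in that fraction, the reward class can be arbitrary, and no link function is needed.

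Several questions remain. We do not know whether Assumption 4.1 is needed for polynomial time. Our program for unknown transitions is efficient in finite MDPs, and matching its rate efficiently in linear MDPs is open. It would also be useful to treat pairs drawn from two different policies whose returns overlap.

## Appendix A. Missing Proofs from Section 3

### A.1 Consequences of Mixing

Let $P\varphi(z)=\mathbb E[\varphi(Z_{h+t})\mid Z_h=z]$ and $\operatorname{diam}\varphi=\sup|\varphi(z)-\varphi(z')|$. Then
$$\operatorname{diam}P\varphi\le\tfrac14\operatorname{diam}\varphi,\qquad \|P\varphi\|_2\le\tfrac12\|\varphi\|_2\ \text{ if }\mathbb E\varphi=0. \tag{1}$$
The first inequality follows by coupling. For the second, note that the adjoint $P^*$ is a conditional expectation, so it does not increase the essential diameter. For bounded real $\varphi$ with mean zero and unit norm, the spectral theorem and Jensen's inequality give
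$$\|P\varphi\|_2^{2j}\le\langle\varphi,(P^*P)^j\varphi\rangle\le4^{-j}\operatorname{diam}\varphi .$$
Let $j\to\infty$, and extend by density and to complex $\varphi$.

By (1), correlations at lag $j$ are at most $2^{-\lfloor j/t\rfloor}$. Hence
$$\operatorname{Var}\sum_h\varphi_h(Z_h)\le4t\sum_h\operatorname{Var}\varphi_h(Z_h). \tag{2}$$
The same holds for the pair chain $(Z_h^0,Z_h^1)$, because $P\otimes P$ and $P$ have the same norm on mean-zero functions.

**Lemma A.1.** Every bounded complex-valued $u$ satisfies $\|u\|_\mu\le10\sqrt{Ht}\,\|u\|_\infty$. If $t\|u\|_\infty<1/125$, then
$$\mathbb E\,e^{\Delta u}=\exp\big(\tfrac12\mathbb E(\Delta u)^2+R\big)\qquad\text{with}\quad|R|\le625\,t\|u\|_\infty\|u\|_\mu^2 .$$

*Proof.* Let $\bar u=u(\tau)-\mathbb Eu(\tau)$, $n=\lceil H/t\rceil$, $h_i=\min(it,H)$ and $X_i=Z_{h_i}$, with $X_0$ constant. Let $g_1,\dots,g_n$ be the martingale differences of $\bar u$ when the trajectory is revealed up to times $h_1,\dots,h_n$.

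Each $g_i$ depends only on $X_{i-1}$ and the $i$-th block. The sum of $u$ over that block has diameter at most $2t\|u\|_\infty$. By (1), the expected sum after it, given $X_i$, has diameter at most $\frac83t\|u\|_\infty$. Therefore
$$|g_i|\le a:=5t\|u\|_\infty,\qquad \sum_i\|g_i\|_2^2=\mathbb E|\bar u|^2=\tfrac12\|u\|_\mu^2 .$$
Since $n\le2H/t$, the first claim follows.

Now assume $a\le1/25$. Put $F_n=0$, and recursively define $\tilde F_i=F_i-\mathbb EF_i(X_i)$ and
$$F_{i-1}(z)=\mathbb EF_i(X_i)+\operatorname{Log}\mathbb E\big[e^{g_i+\tilde F_i(X_i)}\mid X_{i-1}=z\big].$$
By the Markov property, $e^{F_0}=\mathbb Ee^{\bar u}$. For a complex random variable with $|Y|\le1/10$, Taylor expansion gives $|\operatorname{Log}\mathbb Ee^Y-\mathbb EY|\le2\mathbb E|Y|^2$. So if $\operatorname{diam}F_i\le a$, then
$$F_{i-1}=\mathbb EF_i+\mathbb E[\tilde F_i\mid X_{i-1}]+R_i,\qquad|R_i|\le2\,\mathbb E\big[|g_i+\tilde F_i|^2\mid X_{i-1}\big].$$
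By (1), $\operatorname{diam}F_{i-1}\le a/4+16a^2\le a$. The expansion thus holds for every $i$ by induction. The last block may be shorter than $t$, but it needs no contraction because $F_n=0$.

Using (1) again,
$$\|\tilde F_{i-1}\|_2\le\tfrac12\|\tilde F_i\|_2+4a\|g_i+\tilde F_i\|_2\le\tfrac23\|\tilde F_i\|_2+\tfrac16\|g_i\|_2 .$$
Minkowski's inequality gives $\sum_i\|\tilde F_i\|_2^2\le\frac14\sum_i\|g_i\|_2^2$. Hence
$$|F_0|=\Big|\sum_i\mathbb ER_i\Big|\le2\sum_i\|g_i+\tilde F_i\|_2^2\le\tfrac92\,\mathbb E|\bar u|^2 .$$

Let $\Phi(z)$ be the value of $F_0$ for $zu$. It is analytic on the disc $|z|<(125t\|u\|_\infty)^{-1}$. The function $\Phi(z)/z^2-\frac12\mathbb E\bar u^2$ is analytic there, vanishes at $0$, and is bounded by $5\mathbb E|\bar u|^2$. By the Schwarz lemma,
$$|\Phi(\pm1)-\tfrac12\mathbb E\bar u^2|\le625\,t\|u\|_\infty\mathbb E|\bar u|^2 .$$
Finally, $\mathbb Ee^{\Delta u}=e^{\Phi(1)+\Phi(-1)}$ and $\mathbb E(\Delta u)^2=2\mathbb E\bar u^2$. ∎

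### A.2 Proof of Lemma 3.1

We use the Fejér kernel
$$K(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2=\int_{-1}^1(1-|\xi|)e^{i\xi y}\,d\xi .$$
It satisfies $0\le K(y)\le\min(1,4/y^2)$, and $K\ge0.9$ on $[-1,1]$.

Let $\zeta\le10^{-4}$ be a constant to be fixed. Suppose that $\beta\ge t/\zeta$, and that $u$ is real with $t\|u\|_\infty\le\zeta$ and $\|u\|_\mu\le2$. For $|\xi|\le1$, put $v=\xi\sigma/\beta$ and apply Lemma A.1 to $i\xi r/\beta+u$. The remainder is at most $1250\zeta(v^2+4)$. Using $|e^R-1|\le|R|e^{|R|}$, we get
$$\Big|\mathbb Ee^{i\xi T/\beta+\Delta u}-\exp\Big(-\frac{v^2}2+\frac{i\xi\,\mathbb E[T\Delta u]}\beta+\frac{\|u\|_\mu^2}2\Big)\Big|\le C\zeta e^{-v^2/4}.$$
Integrate against $(1-|\xi|)e^{-i\xi y/\beta}$ and write $K_y=K((T-y)/\beta)$. With $C$ independent of $\zeta$,
$$\mathbb E[K_ye^{\Delta u}]\le C\beta/\sigma, \tag{3}$$
$$\big|\mathbb E[K_ye^{\Delta u}]-e^{\|u\|_\mu^2/2}p_y\big|\le C\zeta\beta/\sigma\qquad\text{if }\mathbb E[T\Delta u]=0. \tag{4}$$
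Here $p_y=\mathbb EK((\sigma G-y)/\beta)$ for a standard Gaussian $G$. If $|y|\le\sigma$ and $\beta\le\sigma$, then $p_y\ge0.9\,\mathbb P(|\sigma G-y|\le\beta)\ge\beta/(11\sigma)$. Fix $\zeta$ so that the error in (4) is at most $p_y/100$ in this case.

*Part (i).* Take $\beta=B$. The first bound is (3) with $u=0$. For the second, apply (3) to $\pm u/M$, where $M=\|u\|_\mu+t\|u\|_\infty/\zeta$, and use $e^z+e^{-z}\ge z^2$.

*Part (ii).* Take $y=3B/4$ and $\beta=B/(4J)$, where $J$ is a large absolute constant and $A_0\ge4J/\zeta$. Let $Q$ be the probability measure with density proportional to $K_y$. By (4), its normalizer is within one percent of $p_y$. Summing (3) with $u=0$ over windows of width $\beta$, and using the decay of $K$, gives $Q(|T-y|>J\beta)\le C/J$. Fix $J$ so that
$$Q(B/2\le T\le B)\ge0.99 .$$

It suffices to show that $\Delta w\ge\frac16\|w\|_\mu-A_0t\|w\|_\infty$ with $Q$-probability at least $1/50$. Indeed, both events then hold with $Q$-probability at least $1/100$. Since $K\le1$, their $\mathbb P$-probability is at least $0.99p_y/100\ge c_0B/\sigma$. We may assume $w\ne0$.

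Suppose first that $t\|w\|_\infty\le\zeta\|w\|_\mu/2$, and let $Y=\Delta w/\|w\|_\mu$. By (4), $\mathbb E_Qe^Y\ge1.62$ and $\mathbb E_Qe^{2Y}\le7.5$. By Cauchy–Schwarz,
$$Q(Y\ge1/6)\ge Q(e^Y\ge1.2)\ge0.42^2/7.5>1/50 .$$

Otherwise $M=\|w\|_\mu+t\|w\|_\infty/\zeta\le3t\|w\|_\infty/\zeta$. By (3), $\mathbb E_Qe^{-\Delta w/M}\le C$, so $Q(\Delta w\ge-C'M)\ge1/2$ for an absolute $C'$. For large $A_0$ we have $-C'M\ge\frac16\|w\|_\mu-A_0t\|w\|_\infty$. ∎

### A.3 Proof of Lemma 3.2

Write $S=\Delta r^\star$, $T=\Delta r$, $\sigma_\star=\|r^\star\|_\mu$ and $\sigma=\|r\|_\mu$. The integrand defining $\eta$ is nonnegative. It is at least $1/2$ when $|T|\le b/2$, and at least $1$ when $S<0<T$. If $\sigma_\star\le CD$, then $\lambda=0$ proves the lemma. In particular, we are done whenever $\eta\ge c$.

*The scale.* If $\sigma<b/4$, Chebyshev's inequality gives $\eta\ge3/8$. So assume $\sigma\ge b/4$. Lemma 3.1(ii) with $B=b/4$ and $w=0$ gives $\eta\ge c_0b/(8\sigma)$. Thus $\sigma_\star/\sigma\le C_1D/b$ with $C_1=8/c_0$.

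Put $\lambda=\mathbb E[ST]/\sigma^2$, $w=r^\star-\lambda r$ and $e=\|w\|_\mu$. Then
$$\mathbb E[T\Delta w]=0,\qquad e\le\sigma_\star,\qquad|\lambda|\le\sigma_\star/\sigma\le C_1D/b,\qquad A_0t\|w\|_\infty\le C_2D .$$

*The direction.* Suppose $e\ge\max(24C_1,12C_2)D$, and let $B=e\sigma/(24\sigma_\star)$. Then $b\le B\le\sigma$. Apply Lemma 3.1(ii) to $-w$. With probability at least $c_0B/\sigma$, we have $0<T\le B$ and $\Delta w\le-e/12$, and hence
$$S=\lambda T+\Delta w\le e/24-e/12<0 .$$
So $\eta\ge c_0e/(24\sigma_\star)$. In every case, therefore, $e\le CD$. This finishes the proof if $\lambda\ge0$.

*The sign.* Let $\lambda<0$. If $|\lambda|\sigma\le2C_2D$, then $\sigma_\star\le|\lambda|\sigma+e\le CD$. Otherwise apply Lemma 3.1(ii) to $-w$ with $B=\sigma$. With probability at least $c_0$, we have $T\ge\sigma/2$ and $S\le-|\lambda|\sigma/2+C_2D<0$. Thus $\eta\ge c_0$. ∎

### A.4 Proof of Theorem 3.3

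Let $J(r)=\mathbb E[o\,\psi_b(\Delta r)]$ under the clean distribution. By Hoeffding's inequality and Assumption 2.3, with probability $1-\delta$ the objective of Algorithm 1 is within $2\varepsilon_N$ of $J$ throughout $\mathcal R$. Hence $J(r^\star)-J(\hat r)\le4\varepsilon_N$.

Let $S=\Delta r^\star$, $T=\Delta\hat r$ and $g=\mathbb E[o\mid\tau^0,\tau^1]$. When $|S|>b$, Assumption 2.2 gives
$$g\cdot\big(\psi_b(S)-\psi_b(T)\big)\ge\gamma\big(1-\operatorname{sgn}(S)\psi_b(T)\big).$$
When $|S|\le b$, the same inequality holds after subtracting $4$ from the right side. Taking expectations and using Lemma 3.1(i),
$$\gamma\eta\le4\varepsilon_N+4A_0b/\|r^\star\|_\mu .$$
(If $\|r^\star\|_\mu=0$, take $\lambda=0$.) Since $\|r^\star\|_\mu\le10\sqrt{Ht}$, we get $D\le Cb/\gamma$. Lemma 3.2 gives the first claim.

For the second, let $u=r^\star-\lambda\hat r$. Then
$$\mathrm{SubOpt}(\hat\pi)=\lambda\big[V^{\pi^\dagger}(\hat r)-V^{\hat\pi}(\hat r)\big]+\big[V^{\pi^\dagger}(u)-V^\mu(u)\big]-\big[V^{\hat\pi}(u)-V^\mu(u)\big]. \tag{5}$$
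This is at most $\lambda f(\varepsilon)+2\sqrt\alpha\|u\|_\mu$. ∎

## Appendix B. Missing Proofs from Section 4

If $b>10\sqrt{Ht}$, Theorem 4.3 holds with $\lambda=0$ by Lemma A.1. So assume $b\le10\sqrt{Ht}$. From here on, $\varepsilon$ denotes its value after step 1.

For $\theta\in\Theta$, write $S=\langle\theta^\star,x\rangle$, $T=\langle\theta,x\rangle$, $\sigma=\|\theta\|_\mu$, $\chi=\mathbf 1_{|T|\le b}$ and $p=\min(1,b/\sigma)$. Since $\sigma\le10\sqrt{Ht}$,
$$L\varepsilon\le10\gamma^2p/A,\qquad p\ge H^{-1/2}. \tag{6}$$

Let $\mathbb E_N$ denote the average over the clean sample. Slabs and halfspaces have VC dimension $O(Hd)$, and the coordinates of $x$ are bounded. So for polynomial $N$, with probability $1-\delta$, the following are within $\varepsilon^2/H$ of their population values in Euclidean or Frobenius norm:

- the averages of $\chi$, $o\chi x$, $\chi xx^\top$ and $o\operatorname{sgn}T$, simultaneously for all $\theta$;
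- the empirical mean and covariance of $(x_hx_h^\top)_{h\le H}$.

The rest of the argument is deterministic on this event. Lemma 3.1(i), or the trivial bound when $p=1$, gives for all $u$
$$\mathbb E_N[\chi\langle u,x\rangle^2]\le Cp\big(\|u\|_\mu^2+t^2\|u\|_\infty^2\big). \tag{7}$$

### B.1 The Filter

**Lemma B.1.** There are numbers $\delta_h\ge0$ with $\sum_h\delta_h\le b^2$ such that $E=\bigoplus_h\delta_hI$ satisfies
$$\Sigma_{\rm diag}\preceq2\hat\Sigma+2E,\qquad\hat\Sigma\preceq\tfrac32\Sigma_{\rm diag}+E .$$

*Proof.* Let $\Sigma_h=\mathbb Ex_hx_h^\top$. Since $\|x_h\|_2\le2$, we have $\Sigma_h+\varepsilon I\preceq\Lambda_h\preceq\Sigma_h+11\varepsilon I$.

Hold $\Lambda_h$ fixed and put $y_h=\Lambda_h^{-1/2}x_h$. Then $\|y_h\|_2^2\le4/\varepsilon$ and $\mathbb Ey_hy_h^\top\preceq I$. So for any matrix $M_h$,
$$\mathbb E(y_h^\top M_hy_h)^2\le\tfrac4\varepsilon\,\mathbb E\|M_hy_h\|_2^2\le\tfrac4\varepsilon\|M_h\|_F^2 .$$
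By (2) for the pair chain, $(y_hy_h^\top)_h$ has covariance at most $(16t/\varepsilon)I$. The whitening map on matrices has norm at most $1/\varepsilon$, so the clean empirical covariance is at most $(17t/\varepsilon)I$.

The guarantee of `RobMean` now shows that $e_h=\|Y_h-\mathbb Ey_hy_h^\top\|_F$ satisfies $\sum_he_h^2\le Ct$. For a unit vector $v$,
$$|v^\top(\hat\Sigma_h-\Sigma_h)v|\le e_h(v^\top\Sigma_hv+11\varepsilon)\le\tfrac12v^\top\Sigma_hv+2e_h^2+11\varepsilon e_h .$$
Take $\delta_h=2e_h^2+11\varepsilon e_h$. Their sum is at most $C(t+\varepsilon\sqrt{Ht})\le b^2$. ∎

**Lemma B.2.** At every iterate $\theta$, the weighted corrupted sample satisfies, for all $u$,
$$\frac1N\sum_{n\in I}\omega_n\langle u,x^n\rangle^2\le CLp\big(\|u\|_\mu^2+b^2\|u\|_\infty^2\big).$$

*Proof.* For a label attacker this is (7). Otherwise we use the rounding of [Nes98].

Choose orthonormal coordinates within each block so that $\Sigma_{\rm diag}$ is diagonal. Given $M\in\mathcal M$, draw $G\sim\mathcal N(0,M)$ and set $v_j=\sqrt{M_{jj}}\operatorname{sgn}G_j$. The arcsine formula and the Schur product theorem give $\mathbb Evv^\top\succeq\frac2\pi M$. Also $\|v\|_\infty\le1/b$. By (2) and Lemma B.1,
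$$\|v\|_\mu^2\le4t\,v^\top\Sigma_{\rm diag}v=4t\langle M,\Sigma_{\rm diag}\rangle\le8t .$$
Averaging (7) over $v$ yields $\mathbb E_N[\chi\,x^\top Mx]\le Cpt$.

The indicator of the unmodified tuples is therefore feasible in step 3(b), with value at most $Cpt$. By (6), the computed weights also have value at most $Cpt$. Taking $M$ proportional to $uu^\top$ bounds the left side of the lemma by $Cpt(u^\top\hat\Sigma u+b^2\|u\|_\infty^2)$. Lemma B.1 and Assumption 4.1 give $u^\top\hat\Sigma u\le\frac32\rho\|u\|_\mu^2+b^2\|u\|_\infty^2$. ∎

### B.2 Proof of Lemma 4.2

Fix an iterate $\theta=\theta^k$. Write $\lambda=\lambda(\theta)$, $m=m(\theta)$, $w=\theta^\star-\lambda\theta$ and $e=\|w\|_\mu$. Then $b\|w\|_\infty\le m$. Let $\beta=c_0b/4$, which is at least $4A_0t$ for large $A$.

*Signal in the band.* We claim that
$$cp\le\mathbb E\chi\le Cp,\qquad\mathbb E[\chi|S|]\ge p(cm-Cb). \tag{8}$$
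The upper bound on $\mathbb E\chi$ follows from Lemma 3.1(i).

If $\sigma\ge\beta$, apply Lemma 3.1(ii) with $B=\beta$, to $w$ when $\lambda\ge0$ and to $-w$ otherwise. With probability at least $c_0\beta/\sigma\ge cp$, we have $\chi=1$ and
$$|S|\ge|\lambda|\beta/2+e/6-A_0t(1+|\lambda|)\ge cm-Cb .$$

If $\sigma<\beta$, then $p=1$, $e=\|\theta^\star\|_\mu$, $m=e+b$ and $\mathbb P(\chi=0)\le c_0^2/16$. The second claim is trivial if $e<A_0t$. Otherwise, Lemma 3.1(ii) for $r^\star$ with $B=e$ gives $\mathbb E|S|\ge c_0e/2$. By Cauchy–Schwarz, $\mathbb E[(1-\chi)|S|]\le c_0e/4$. This proves (8).

Assumption 2.2 and the bound $|T|\le b$ on the band now give
$$\mathbb E[o\chi(S-T)]\ge\gamma\,\mathbb E[\chi|S|]-(2t+b)\,\mathbb E\chi\ge p(c\gamma m-Cb). \tag{9}$$
The sampling error is at most $2\varepsilon^2$, so (9) also holds for $\mathbb E_N$. By (6) and (8), $cp\le|I|/N\le Cp$.

*Effect of the corruption.* On the band, $|S-T|\le|\langle w,x\rangle|+m$. By (7) and Lemma B.2, the second moment of $\chi(S-T)$ is at most $CLpm^2$, for both the clean sample and the weighted corrupted sample.

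The second sample is obtained from the first by removing weight at most $2\varepsilon N$ and inserting weight at most $\varepsilon N$. By Cauchy–Schwarz and (6), the two averages of $o\chi(S-T)$ differ by at most
$$Cm\sqrt{\varepsilon Lp}\le C\gamma pm/\sqrt A .$$
For large $A$, this is at most half of the positive term in (9). Dividing by $|I|/N$ proves the lemma. ∎

### B.3 Proof of Theorem 4.3

We have $\|G^k\|_2^2\le4H$ and $\|\theta^\star\|_2^2\le H$. Projection does not increase distances, so
$$\langle G^k,\theta^\star-\theta^k\rangle\le2H\big(\|\theta^k-\theta^\star\|_2^2-\|\theta^{k+1}-\theta^\star\|_2^2\big)+\tfrac12 .$$
The average of the right side over the $4H^2$ iterations is at most $1$. By Lemma 4.2,
$$\mathbb E_k\,m(\theta^k)\le Cb/\gamma .$$

It remains to check the sign in step 4. Fix $k$, keep the notation of B.2, and let $R=8m/\sqrt\gamma$. If $\|\theta^\star\|_\mu\le64A_0R/\gamma$, the multiplier $0$ has error at most $Cm\gamma^{-3/2}$.

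Otherwise, by Lemma 3.1(i) and Chebyshev's inequality, the event $\{|S|>R\ge|\langle w,x\rangle|\}$ fails with probability at most $\gamma/32$. On this event $\operatorname{sgn}(\lambda T)=\operatorname{sgn}S$. Hence $\lambda\ne0$ and
$$\mathbb E[o\operatorname{sgn}(\lambda T)]\ge0.9\gamma>3\varepsilon .$$
So step 4 selects the sign of $\lambda$, and the multiplier $|\lambda|\le m/b$ has error $e\le m$.

Averaging over $k$, the multiplier has mean at most $C/\gamma$ and the error has mean at most $Cb\gamma^{-5/2}$. In terms of the original $\varepsilon$, we have $b\le C\gamma^{-2}(L\varepsilon\sqrt{Ht}+t)$. The bound on the suboptimality follows from (5). ∎

## Appendix C. Missing Proofs from Section 5

*Proof of Theorem 5.2.* Put $\beta=\Gamma\varepsilon'$. We may assume $\beta\le1/2$, since the gap never exceeds $2H$. For any weights, replacing $\hat\nu_h$ by $\nu_h$ changes $q_h$ and $q_h^+$ by at most $\beta$ in $\ell_1$. So the weights $d_h^{\pi^\dagger}/d_h^\mu$ are feasible, and the optimum is at least $V^{\pi^\dagger}(\hat r)-H\beta$.

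*Occupancy of $\hat\pi$.* For the optimal weights, let $\tilde q_h=\omega_hd_h^\mu$ and $\bar q_h=q_h/\|q_h\|_1$. Both are within $\beta$ of $q_h$. The true next-state measure of $q_h$ is within $2\beta$ of $q_h^+$. By the constraints, one step of the true chain under $\hat\pi$ therefore maps $\bar q_h$ to within $6\beta$ of $\bar q_{h+1}$. Likewise, $\|\bar q_1-d_1^{\hat\pi}\|_1\le6\beta$.

These errors have total mass zero, so they shrink by a factor $4$ every $t$ steps. Summing them gives $\|\bar q_h-d_h^{\hat\pi}\|_1\le8t\beta$. Thus $q_h$ and $\tilde q_h$ are within $10t\beta$ of $d_h^{\hat\pi}$, and
$$V^{\pi^\dagger}(\hat r)-V^{\hat\pi}(\hat r)\le11Ht\beta .$$

*Reward error.* Let $u=r^\star-\lambda\hat r$, and let $\mathsf A_h$ be the advantage function of $\mu$ for the reward $u$. The performance difference identity gives
$$V^\pi(u)-V^\mu(u)=\sum_h\langle d_h^\pi,\mathsf A_h\rangle .$$
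By (1), $|\mathsf A_h|\le3t(1+\lambda)$. Under $\mu$, the variables $\mathsf A_h(Z_h)$ are the martingale increments of $u(\tau)$ that come from revealing the actions. Hence $\sum_h\mathbb E_\mu\mathsf A_h^2\le\frac12\|u\|_\mu^2$.

For measures $m_h\le\Gamma d_h^\mu$ of mass at most $2$, Cauchy–Schwarz then gives
$$\sum_h\langle m_h,|\mathsf A_h|\rangle\le\sqrt{\Gamma H}\,\|u\|_\mu .$$
Apply this to $d_h^{\pi^\dagger}$ and to $\tilde q_h$, and substitute in (5):
$$\mathrm{SubOpt}(\hat\pi)\le11\lambda Ht\beta+2\sqrt{\Gamma H}\,\|u\|_\mu+30(1+\lambda)Ht^2\beta .$$
Theorem 3.3 bounds $\lambda$ and $\|u\|_\mu$. ∎

## Appendix D. Missing Proofs from Section 6

*Proof of Theorem 6.1.* Divide the episode into $n=\lfloor H/t\rfloor\ge H/(2t)$ blocks of length $t$. Any remaining steps are spent in a dummy state with zero features.

*The instances.* Block $i$ starts in a state $\xi_i\in\{\pm1\}$, drawn uniformly and independently of the past. The agent chooses $a_i\in\{\pm1\}$, and the state is $(\xi_i,a_i)$ for the rest of the block. Throughout the block, $\phi=(\xi_i,a_i)/\sqrt2$ and $\theta_h=(1,\eta v_i)/\sqrt2$. Here $v\in\{\pm1\}^n$ is unknown, and $\eta\in(0,1]$ is chosen below. The policy $\mu$ is uniform. Every Markov policy has mixing time at most $t$.

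We have $\Delta r^\star=S_0+W$, where
$$S_0=\frac t2\sum_i(\xi_i^1-\xi_i^0),\qquad W=\frac{\eta t}2\sum_iv_i(a_i^1-a_i^0)$$
are independent. The variable $S_0$ lies in $t\mathbb Z$, and each of its atoms has mass at most $n^{-1/2}$. Also $\mathbb EW^2=\eta^2t^2n/2$ and $\mathbb P(|W|>t)\le2e^{-1/(\eta^2n)}$.

*Hiding $v$.* Give the clean label mean $\gamma\operatorname{sgn}(S_0+W)$ if $|S_0+W|>t$, and mean $\gamma\operatorname{sgn}S_0$ otherwise. This satisfies Assumption 2.2. Call labels with mean $\gamma\operatorname{sgn}S_0$ *null*. Their law does not depend on $v$.

The two means differ only if $|W|>t+|S_0|$. Given $W$, at most $2|W|/t$ values of $S_0$ satisfy this. So clean and null labels can be coupled to differ with probability at most
$$\frac{2\gamma}{t\sqrt n}\,\mathbb E\big[|W|\mathbf 1_{|W|>t}\big]\le2\gamma\eta\,e^{-1/(2\eta^2n)}.$$
This is at most $\varepsilon/2$ for
$$\eta=\max\Big\{\frac\varepsilon{4\gamma},\ \frac1{\sqrt{2n\log(4/\varepsilon)}}\Big\}.$$
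The attacker substitutes the null labels whenever this fits the budget. By Chernoff's bound, it fails to fit with probability at most $e^{-\varepsilon N/6}\le1/(4\sqrt n)$.

*The gap.* Let $\beta=\sqrt{\alpha/n}$, and let $\pi^\dagger$ choose each $a_i$ independently with mean $\beta v_i$. If the return of a linear reward $u$ has coefficient $k_i$ on $a_i$, then
$$|V^{\pi^\dagger}(u)-V^\mu(u)|=\beta\Big|\sum_ik_iv_i\Big|\le\sqrt\alpha\,\|k\|_2\le\sqrt\alpha\,\|u\|_\mu .$$
So $\pi^\dagger\in\Pi_\alpha$, and its value is $\eta tn\beta/2$.

Draw $v$ uniformly. On null data the learner's policy is independent of $v$, so its expected value is zero. All values lie in $[-\eta tn/2,\eta tn/2]$, so failure of the attack adds at most $\eta tn/(4\sqrt n)\le\eta tn\beta/4$. Hence, for some $v$,
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\tfrac14\eta tn\beta=\tfrac14\sqrt\alpha\,\eta t\sqrt n .$$
Substituting $\eta$ gives the first claim.

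*Bradley–Terry labels.* Let $\ell$ be the sigmoid. Let the clean label equal $1$ with probability $\ell(S_0+W)$, and the null label with probability $\ell(S_0)$. By monotonicity and telescoping,
$$\sum_{j\in\mathbb Z}|\ell(jt+W)-\ell(jt)|\le\lceil|W|/t\rceil .$$
The labels can therefore be coupled to differ with probability at most $\eta+n^{-1/2}$. If $\varepsilon\ge6\sqrt{t/H}$, then $\varepsilon\ge4/\sqrt n$, and $\eta=\varepsilon/4$ makes this probability at most $\varepsilon/2$. The same argument gives a gap of at least $c\sqrt\alpha\,\varepsilon\sqrt{Ht}$. Since $\varepsilon\sqrt{Ht}\ge6t$, the second claim follows. ∎
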